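# Prescribed error dynamics in an iterative algorithm for quasi-variational inclusions and fixed point problems of pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Agarwal and Liou gave a strongly convergent algorithm for a common solution $x^*$ of a monotone inclusion and a fixed point problem for an $L$-Lipschitzian pseudocontraction. We study its normalized error $(x_n-x^*)/\beta_n$, for a constant Mann weight $\alpha$ and viscosity weights such as $\beta_n=(n+n_0)^{-p}$, $0<p\le1$. We find an explicit constant $\Lambda$, greater than $1$ for every $L>1$ and all admissible step sizes, with the following property. Let $\alpha I+(1-\alpha)\Psi$ be a self-map of a bounded subset of a Hilbert space. If $\operatorname{Lip}\Psi<\Lambda$, there is a problem whose normalized errors reproduce all orbits of this map exactly, up to a similarity and for all large $n_0$. If $\operatorname{Lip}\Psi>\Lambda$, there is none. Every Lipschitz flow and every bi-Lipschitz map on a bounded invariant set occurs in this way at a suitable sampling rate, even when the inclusion is trivial. Hence the convergence theorem cannot be refined to a first-order asymptotic formula, even for strong pseudocontractions.

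**MSC:** 47J25; 47H05; 47H09; 65J15; 37B10

**Keywords:** quasi-variational inclusions; pseudocontractions; Ishikawa iteration; viscosity method; normalized error; universality

## 1 Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$, and mappings $A:C\to H$, $B:H\to2^H$ and $T:C\to C$. We are concerned with finding $x^*$ such that

$$0\in Ax^*+Bx^*\quad\text{and}\quad Tx^*=x^*. \tag{1.1}$$

Write $\Gamma$ for the solution set. Two special cases are familiar.

(1) When $B$ is the normal cone of $C$, one seeks a fixed point of $T$ that also solves a variational inequality.

(2) When $C=H$ and $A=B=0$, only the fixed point problem remains.

For nonexpansive $T$, Takahashi, Takahashi and Toyoda [1] solved (1.1) by combining a forward-backward step with the schemes of Mann and Halpern. For Lipschitzian pseudocontractions, Mann's scheme can fail [2], and one uses the two-step scheme of Ishikawa [3] instead. Yao, Agarwal and Liou [4] proved the following result for the iteration

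$$\begin{cases} z_n=J^B_\lambda(I-\lambda A)x_n,\\ y_n=\nu z_n+(1-\nu)T((1-\zeta)z_n+\zeta Tz_n),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)(\beta_nf(x_n)+(I-\beta_nF)y_n).\end{cases} \tag{1.2}$$

**Theorem 1.1** ([4]) *Suppose that $A$ is $\eta$-inverse strongly monotone, $B$ is maximal monotone with domain in $C$, $T$ is an $L$-Lipschitzian pseudocontraction with $L>1$, and $\Gamma\neq\emptyset$. Let $F$ be $L_1$-Lipschitzian and $\varsigma$-strongly monotone, and let $f$ be a $\rho$-contraction with $\rho<\varsigma/2$. Assume*

(C1) $\alpha_n\in[a,b]\subset(0,1)$;

(C2) $\beta_n\to0$ *and* $\sum_n\beta_n=\infty$;

(C3) $0<\lambda<2\eta$ *and* $0<1-\nu\le\zeta<1/(1+\sqrt{1+L^2})$.

*Then $\{x_n\}$ converges strongly to the point $x^*=P_\Gamma(I-F+f)x^*$.*

The condition $\rho<\varsigma/2$ is the one used in the proof in [4], and the iterates are understood to stay in $C$. Our examples have $C=H$, $F=I$ and constant $f$, so neither point affects them.

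Quantitative results for related schemes include rates of metastability for Ishikawa's iteration [5] and rates for Halpern's iteration under error bounds [6]. In the same spirit, if $T$ is a strong pseudocontraction and $\beta_{n+1}/\beta_n\to1$, then the *normalized error*

$$v_n=(x_n-x^*)/\beta_n$$

is bounded. It converges if the data are differentiable at $x^*$. If $T$ is also nonexpansive, it becomes asymptotically stationary and forgets the starting point (Proposition 3.2). One might expect similar behavior for all strong pseudocontractions.

The purpose of this paper is to show that, for $L>1$, the dynamics of $v_n$ is limited only by a Lipschitz constant, namely

$$\Lambda=\sqrt{\bigl(1+(1-\nu)\zeta(L^2-1)\bigr)^2+(1-\nu)^2(1-\zeta)^2(L^2-1)}\;>1. \tag{1.3}$$

Let $\alpha_n\equiv\alpha$, and let the weights $\beta_n$ be small and regular, for instance $(n+n_0)^{-p}$ with $n_0$ large. Theorem 3.5 shows that a self-map $\alpha I+(1-\alpha)\Psi$ of a bounded set is reproduced exactly by $v_n$ in some problem if $\operatorname{Lip}\Psi<\Lambda$, and in no problem if $\operatorname{Lip}\Psi>\Lambda$. For self-maps $\Psi$ of a ball, Theorem 3.6 shows that every starting point then follows these dynamics up to a vanishing error. Theorem 3.7 treats maps near the identity with $A=B=0$. As an application, we obtain one problem in $\ell^2$ in which a coordinate of $v_n$, sampled at a fixed period, runs through any prescribed sequence in $[-1,1]$ for a suitable starting point.

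The closest earlier results known to us are the following. Gorbunov, Loizou and Gidel [7] showed that the extragradient operator of a monotone Lipschitzian mapping need not be cocoercive. We exploit the analogous defect of the Ishikawa step. Hadiji, Sachs and Guzmán [8] found chaos for periodically varying strongly monotone problems at large step sizes. Andrade, Frongillo and Piliouras [9] approximated arbitrary dynamics by learning in general matrix games. Here the problem is fixed and monotone, and the step sizes may be arbitrarily small. The idea of placing arbitrary dynamics on an attracting invariant set of a seemingly tame system goes back to Smale [10]. The logarithmic cut-off in Lemma 2.6 is modeled on the slowly rotating maps of John [11].

## 2 Notations and lemmas

We write $\operatorname{Lip}U$ for the least Lipschitz constant of a mapping $U$. We use the following terms.

- $(D_1)$ $T$ is a *pseudocontraction* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$ for all $x,y$.
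- $(D_2)$ $T$ is a *strong pseudocontraction* if the right side can be multiplied by a constant less than $1$.
- $(D_3)$ $A$ is *$\eta$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ for all $x,y$.
- $(D_4)$ An affine map $\iota$ is a *similarity* if it multiplies all distances by one positive constant.

Complex Hilbert spaces are regarded as real ones, using the real part of the inner product. Throughout, $L>1$, $\lambda>0$, $\nu$ and $\zeta$ are fixed, with $\nu$ and $\zeta$ as in (C3). Put $\theta=1-\nu$ and $\kappa=\sqrt{L^2-1}$, so that $0<\theta\le\zeta<\sqrt2-1$. Set

$$G_T=(1-\theta)I+\theta T((1-\zeta)I+\zeta T),\qquad J=(I+\lambda B)^{-1}(I-\lambda A),\qquad S=G_TJ.$$

Under (C3), $J$ is nonexpansive, and $J$ and $S$ fix every point of $\Gamma$.

**Lemma 2.1** (Kirszbraun, Valentine [12]) *A Lipschitzian mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

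**Lemma 2.2** ([13]) *The closed unit ball of an infinite-dimensional normed space has a Lipschitzian self-map $\Psi_0$ with $\inf_\xi\|\xi-\Psi_0\xi\|>0$.*

The next lemma follows by iterating its hypothesis.

**Lemma 2.3** *Let $s_n,\epsilon_n\ge0$ and $0\le k<1$. If $s_{n+1}\le ks_n+\epsilon_n$ for all large $n$, then $\limsup s_n\le(1-k)^{-1}\limsup\epsilon_n$.*

Inserting (3.6) of [4] into the computation (3.8) of [4] gives the following.

**Lemma 2.4** ([4]) *If $T$ is an $L$-Lipschitzian pseudocontraction and $Tx^*=x^*$, then*

$$\|G_Tz-x^*\|^2\le\|z-x^*\|^2-\theta\zeta(1-2\zeta-\zeta^2L^2)\|z-Tz\|^2,$$

*where $1-2\zeta-\zeta^2L^2>0$.*

For complex numbers $\tau_1,\tau_2$, define

$$\omega(\tau_1)=1-\zeta+\zeta\tau_1,\qquad g(\tau_1,\tau_2)=1-\theta+\theta\tau_2\,\omega(\tau_1).$$

Since $(1-i\kappa)\,\omega(1+i\kappa)=1+\zeta\kappa^2-i(1-\zeta)\kappa$, we have

$$\Lambda^2=|g(1+i\kappa,1-i\kappa)|^2=(1-\theta)^2+2\theta(1-\theta)(1+\zeta\kappa^2)+\theta^2L^2(1+\zeta^2\kappa^2). \tag{2.1}$$

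**Lemma 2.5** *If $T$ is an $L$-Lipschitzian pseudocontraction, then $\operatorname{Lip}G_T\le\Lambda$.*

*Proof* Take $z\ne z'$, with inner points $w=(1-\zeta)z+\zeta Tz$ and $w'=(1-\zeta)z'+\zeta Tz'$. Let $e_0,e_1,e_2,e_3$ be the vectors $z-z'$, $Tz-Tz'$, $w-w'$, $Tw-Tw'$, each divided by $\|z-z'\|$. Put $s=\langle e_1,e_0\rangle\le1$. From $e_2=(1-\zeta)e_0+\zeta e_1$ and $\|e_1\|\le L$, we get

$$\|e_2\|^2\le1+\zeta^2\kappa^2,\qquad \|e_3\|^2\le L^2(1+\zeta^2\kappa^2).$$

We claim that $\langle e_3,e_0\rangle\le1+\zeta\kappa^2$. This is clear if $e_2=0$. Otherwise write $e_3=s'e_2+e_4$ with $e_4\perp e_2$. Then $s'\le1$ and $\|e_4\|\le\sqrt{L^2-s'^2}\,\|e_2\|$. The component of $e_0$ orthogonal to $e_2$ has norm

$$\zeta\|e_1-se_0\|/\|e_2\|\le\zeta\sqrt{L^2-s^2}/\|e_2\|.$$

Hence, by the Cauchy-Schwarz inequality in $\mathbb R^2$,

$$\langle e_3,e_0\rangle\le(1-\zeta)s'+\zeta\Bigl(ss'+\sqrt{L^2-s^2}\sqrt{L^2-s'^2}\Bigr)\le1-\zeta+\zeta L^2=1+\zeta\kappa^2.$$

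Expanding $\|(1-\theta)e_0+\theta e_3\|^2$ and using (2.1) finishes the proof. □

The next lemma is the key construction. On a thin cone, the two evaluations of $T$ in the Ishikawa step can act as two unrelated linear maps. Put

$$\Omega=\{\tau\in\mathbb C:|\tau|<L,\ \operatorname{Re}\tau<1\},\qquad \omega_0=\omega(i/2),\qquad g_0=g(i/2,i/2).$$

Since $\operatorname{Re}g_0=1-\theta-\theta\zeta/4$, we have

$$\operatorname{Im}\omega_0=\zeta/2,\qquad |\omega_0|>1/2,\qquad 1/2<|g_0|<1. \tag{2.2}$$

**Lemma 2.6** *Let $\tau_1,\tau_2\in\Omega$, $\omega_1=\omega(\tau_1)$ and $g=g(\tau_1,\tau_2)$. There are $\mu,r>0$, depending only on $L,\zeta,\tau_1,\tau_2$, with the following property. For every complex Hilbert space $E$ and every $\sigma\in\mathbb C$ with $|\sigma|=1$, there is a self-map $T_0$ of $H=E\times\mathbb C$ with $T_0(0)=0$ such that:*

(i) *$T_0+Q$ is an $L$-Lipschitzian strong pseudocontraction whenever $\operatorname{Lip}Q\le\mu$;*

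(ii) *on the cone $\mathcal C=\{(w,s\sigma):s\ge0,\ \|w\|\le rs\}$,*

$$(1-\zeta)I+\zeta T_0=W\quad\text{and}\quad G_{T_0}=D,$$

*where $W(w,c)=(\omega_1w,\omega_0c)$ and $D(w,c)=(gw,g_0c)$.*

*Proof* Choose $\epsilon,\mu>0$ so that

$$\max\{|\tau_1|,|\tau_2|,\tfrac12\}+4L\epsilon\le L-\mu,\qquad \max\{\operatorname{Re}\tau_1,\operatorname{Re}\tau_2,0\}+4L\epsilon\le1-2\mu. \tag{2.3}$$

Let $\psi(c)=\max\{\operatorname{Im}(c\bar\sigma),0\}$. Put $\chi(0,c)=0$ and

$$\chi(w,c)=\min\{1,\ \epsilon\log^+(\psi(c)/\|w\|)\}\qquad(w\ne0).$$

Define

$$T_0(w,c)=\bigl((\tau_1+\chi(w,c)(\tau_2-\tau_1))w,\ ic/2\bigr).$$

Take $x=(w,c)$ and $x'=(w',c')$ with $\|w'\|\le\|w\|$. The function $\log^+$ is $1$-Lipschitzian on $[0,\infty)$. So, if $w'\ne0$,

$$|\chi(x)-\chi(x')|\le\epsilon\Bigl(\frac{|c-c'|}{\|w\|}+\log\frac{\|w\|}{\|w'\|}\Bigr)\le\epsilon\,\frac{|c-c'|+\|w-w'\|}{\|w'\|}.$$

In all cases, therefore, $|\chi(x)-\chi(x')|\,\|w'\|\le2\epsilon\|x-x'\|$. With $\tau=\tau_1+\chi(x)(\tau_2-\tau_1)$, we have

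$$T_0x-T_0x'=\bigl(\tau(w-w'),\ i(c-c')/2\bigr)+\bigl((\tau_2-\tau_1)(\chi(x)-\chi(x'))w',\ 0\bigr).$$

The number $\tau$ lies on the segment $[\tau_1,\tau_2]$, and the last vector has norm at most $4L\epsilon\|x-x'\|$. By (2.3), $\operatorname{Lip}T_0\le L-\mu$ and

$$\langle T_0x-T_0x',x-x'\rangle\le(1-2\mu)\|x-x'\|^2.$$

This proves (i).

Set $r=\zeta\exp(-1/\epsilon)/(2L)$, and let $z=(w,s\sigma)\in\mathcal C$. Then $\psi(s\sigma)=0$, so $\chi(z)=0$ and the inner point is $Wz$. Next,

$$\psi(\omega_0s\sigma)=\zeta s/2\ge\exp(1/\epsilon)\,\|\omega_1w\|,$$

because $|\omega_1|\le L$. Thus $T_0Wz=(\tau_2\omega_1w,\ i\omega_0s\sigma/2)$, and (ii) follows. □

Our last lemma is a discrete form of the classical mapping torus construction.

**Lemma 2.7** *Let $Z$ be a bounded subset of a real Hilbert space $X_0$, and let $\Theta:Z\to Z$ be bi-Lipschitz onto its image. Put $X=\mathbb C\times(X_0+iX_0)$. There is $c>0$ such that, for each integer $m\ge8$, there are a bounded set $K\subset X$ containing $\{1\}\times Z$ and a map $\Phi:K\to K$ with*

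$$\operatorname{Lip}(\Phi-I)\le c/m,\qquad \Phi^m(1,\xi)=(1,\Theta\xi)\quad(\xi\in Z).$$

*Proof* Fix a smooth function $\phi:\mathbb R\to[0,\pi]$ equal to $0$ on $(-\infty,1/4]$ and to $\pi$ on $[3/4,\infty)$. Define

$$\gamma_s(\xi)=\Bigl(e^{2\pi is},\ \frac{\xi+\Theta\xi}2+e^{i\phi(s)}\frac{\xi-\Theta\xi}2\Bigr).$$

Then $\gamma_0(\xi)=(1,\xi)$ and $\gamma_1(\xi)=\gamma_0(\Theta\xi)$. Below, $c_1,c_2,\dots$ are positive constants independent of $m$. We have

$$\|\gamma_s\xi-\gamma_s\xi'\|^2=\cos^2\tfrac{\phi(s)}2\,\|\xi-\xi'\|^2+\sin^2\tfrac{\phi(s)}2\,\|\Theta\xi-\Theta\xi'\|^2\ge c_1^2\|\xi-\xi'\|^2. \tag{2.4}$$

Let $K$ consist of the points $\gamma_s\xi$ with $s\in\{0,1/m,\dots,(m-1)/m\}$ and $\xi\in Z$. By (2.4), each such point determines $(s,\xi)$. So we may put $\Phi(\gamma_s\xi)=\gamma_{s+1/m}\xi$, and the formula for $\Phi^m$ holds. Also,

$$(\Phi-I)\gamma_s\xi=\Bigl((e^{2\pi i/m}-1)e^{2\pi is},\ \delta(s)\frac{\xi-\Theta\xi}2\Bigr),\qquad \delta(s)=e^{i\phi(s+1/m)}-e^{i\phi(s)}.$$

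Both $|\delta|$ and $\operatorname{Lip}\delta$ are at most $c_2/m$, and $\delta$ vanishes outside $[1/8,3/4]$.

Let $d=\|\gamma_s\xi-\gamma_{s'}\xi'\|$. The first components of $\Phi-I$ at these two points differ by at most $2\pi d/m$. The second components both vanish unless $s$ or $s'$ lies in $[1/8,3/4]$. In that case $|s-s'|\le7/8$, so the circle coordinate gives $|s-s'|\le c_3d$. By (2.4),

$$c_1\|\xi-\xi'\|\le d+\|\gamma_{s'}\xi'-\gamma_s\xi'\|\le c_4d.$$

The second components therefore differ by at most $c_5d/m$. □

## 3 Main results

By a *problem* we mean data $H,C,A,B,T,F,f$ that satisfy the hypotheses of Theorem 1.1 for the fixed $L$ and $\lambda$. We first rewrite (1.2).

**Algorithm 3.1** *Given a problem and $x_0\in C$, compute*

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\bigl(Sx_n+\beta_n(f(x_n)-FSx_n)\bigr). \tag{3.1}$$

We shall use the condition

(C4) $\beta_n>0$, $\beta_n\to0$ and $\beta_{n+1}/\beta_n\to1$.

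The following proposition, proved by standard arguments, identifies the scale of the error and two cases in which the error behaves regularly.

**Proposition 3.2** *Let $C=H$, let $T$ be a strong pseudocontraction, and let $\Gamma=\{x^*\}$. Assume* (C1) *and* (C4)*, and put $u=f(x^*)-Fx^*$. Then $v_n=(x_n-x^*)/\beta_n$ is bounded, and*

$$v_{n+1}=\alpha_nv_n+(1-\alpha_n)\bigl(\beta_n^{-1}(Sx_n-x^*)+u\bigr)+o(1). \tag{3.2}$$

*Moreover:*

(i) *if $S$ is Fréchet differentiable at $x^*$, then $v_n\to(I-S'(x^*))^{-1}u$;*

(ii) *if $T$ is nonexpansive, then $\|x_{n+1}-x_n\|=o(\beta_n)$, and any two runs satisfy $\|x_n-x_n'\|=o(\beta_n)$.*

*Proof* By $(D_2)$, $\|z-Tz\|$ is at least a fixed positive multiple of $\|z-x^*\|$. Lemma 2.4 then gives $k<1$ with $\|Sx-x^*\|\le k\|x-x^*\|$. Put $u_n=f(x_n)-FSx_n$, so that $\|u_n-u\|\le(\rho+L_1)\|x_n-x^*\|$. From (3.1),

$$\|v_{n+1}\|\le\frac{\beta_n}{\beta_{n+1}}\Bigl[\bigl(b+(1-b)k+(\rho+L_1)\beta_n\bigr)\|v_n\|+\|u\|\Bigr].$$

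By Lemma 2.3, $v_n$ is bounded. Hence $u_n\to u$, and (3.2) follows.

In case (i), $\|S'(x^*)\|\le k$. Let $v=(I-S'(x^*))^{-1}u$. Then (3.2) gives $\|v_{n+1}-v\|\le(b+(1-b)k)\|v_n-v\|+o(1)$, and Lemma 2.3 applies.

In case (ii), $(1-\zeta)I+\zeta T$ is a strict contraction, so $k':=\operatorname{Lip}S<1$. Write $x_{n+1}-x_n=(1-\alpha_n)d_n$, where $d_n=Sx_n-x_n+\beta_nu_n$. Then

$$d_{n+1}=\alpha_nd_n+(Sx_{n+1}-Sx_n)+o(\beta_n).$$

Thus $\|d_{n+1}\|\le(b+(1-b)k')\|d_n\|+o(\beta_n)$, and Lemma 2.3 yields $d_n=o(\beta_n)$. The distance between two runs eventually contracts by a fixed factor at each step, so it is $o(\beta_n)$ by (C4). □

Now fix $\alpha\in(0,1)$ and a Lipschitzian function $q:[0,1]\to(0,1]$ with $q(0)=1$. Consider the weights

$$\alpha_n=\alpha,\qquad \beta_{n+1}=\beta_nq(\beta_n). \tag{3.3}$$

For $0<p\le1$, the choice $q(t)=(1+t^{1/p})^{-p}$ produces $\beta_n=(n+n_0)^{-p}$. These weights satisfy (C2) and (C4).

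**Definition 3.3** Let $K$ be a nonempty bounded subset of a real Hilbert space $X$, and let $\Phi:K\to K$. A problem *realizes* $\Phi$ if there are $x^*\in\Gamma$, a similarity $\iota:X\to H$ and $\bar\beta>0$ with the following property. For all $\beta_0\in(0,\bar\beta]$ and $\xi\in K$, Algorithm 3.1 with weights (3.3), started at $x_0=x^*+\beta_0\iota(\xi)$, produces

$$x_n=x^*+\beta_n\,\iota(\Phi^n\xi)\qquad\text{for all }n\ge0.$$

We always write $\Phi=\alpha I+(1-\alpha)\Psi$, which defines $\Psi:K\to X$. Suppose $\Psi$ is Lipschitzian. Conjugation by a dilation changes neither $\operatorname{Lip}\Psi$ nor $\operatorname{Lip}(\Psi-I)$ nor realizability. So we may assume that $K$ and $\Psi(K)$ lie in the closed unit ball $\mathbb B$ of $X$.

Put $E=X+iX$ and $H=E\times\mathbb C$. Given $0<R\le1$, $0<\bar\beta\le1/2$ and $\varrho\in\mathbb C$ with $|\varrho|\le1$, set

$$\iota(\xi)=(R\xi,1),\qquad u=(0,1-\varrho),\qquad \Sigma=\{t\iota(\xi):\xi\in K,\ 0\le t\le\bar\beta\}.$$

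Define two maps on $\Sigma$ by

$$Y(t\iota(\xi))=\frac{t\bigl[q(t)\iota(\Phi\xi)-\alpha\iota(\xi)-(1-\alpha)u\bigr]}{(1-\alpha)(1-t)},\qquad Y_0(t\iota(\xi))=(Rt\Psi\xi,\ \varrho t). \tag{3.4}$$

**Lemma 3.4** *With this notation, the following hold.*

(i) *For Lipschitzian $U:K\to X$, $\xi,\xi'\in K$ and $t,t'\ge0$,*

$$\|RtU\xi-Rt'U\xi'\|\le\operatorname{Lip}U\,\|Rt\xi-Rt'\xi'\|+R\bigl(\sup\|U\|+\operatorname{Lip}U\bigr)|t-t'|.$$

(ii) *There is $c_0$, independent of $R$ and $\bar\beta$, such that $\operatorname{Lip}(Y-Y_0)\le c_0\bar\beta$ and $\|(Y-Y_0)(t\iota(\xi))\|\le c_0t^2$.*

(iii) *A problem with $C=H$, $0\in\Gamma$, $F=I$, $f\equiv u$ and $S=Y$ on $\Sigma$ realizes $\Phi$.*

*Proof* Part (i) follows from $\|\xi\|\le1$ and the identities

$$RtU\xi-Rt'U\xi'=R(t-t')U\xi+Rt'(U\xi-U\xi'),\qquad Rt'(\xi-\xi')=Rt\xi-Rt'\xi'-R(t-t')\xi.$$

Since $\iota$ is affine,

$$Y_0(t\iota(\xi))=\frac{t\bigl[\iota(\Phi\xi)-\alpha\iota(\xi)-(1-\alpha)u\bigr]}{1-\alpha}.$$

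Hence $Y-Y_0$ is a combination of the maps $t\iota(\Phi\xi)$, $t\iota(\xi)$ and $tu$. The coefficients are fixed Lipschitzian functions of $t\in[0,1/2]$ that vanish at $0$. Each of the three maps has norm at most $2t$. By (i), each is Lipschitzian on $\Sigma$, uniformly in $R$ and $\bar\beta$. This gives (ii).

For (iii), (3.4) says that, for $x=t\iota(\xi)\in\Sigma$,

$$\alpha x+(1-\alpha)\bigl(tu+(1-t)Yx\bigr)=tq(t)\,\iota(\Phi\xi).$$

Take $t=\beta_n\le\bar\beta$ and use induction on $n$. □

We can now prove the main theorem.

**Theorem 3.5** *Let $K$ be a nonempty bounded subset of a real Hilbert space $X$, and let $\Phi=\alpha I+(1-\alpha)\Psi$ map $K$ into itself.*

(i) *If $\operatorname{Lip}\Psi<\Lambda$, then $\Phi$ is realized by a problem on $C=H=X\times X\times\mathbb R^2$. In this problem $T$ is a strong pseudocontraction, $A$ is strongly monotone, $B=0$, $F=I$, $f$ is constant, and $\Gamma=\{0\}$.*

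(ii) *If any problem realizes $\Phi$, then $\operatorname{Lip}\Psi\le\Lambda$.*

*Proof* (i) Normalize as above. By Lemma 2.1, followed by projection onto $\mathbb B$, we can extend $\Psi$ to a self-map of $\mathbb B$ without increasing its Lipschitz constant. Then $\Phi(\mathbb B)\subset\mathbb B$, so it suffices to treat $K=\mathbb B$. Write $\ell=\operatorname{Lip}\Psi$.

*Step 1: the pseudocontraction.* The points $1\pm i\kappa$ lie in the closure of $\Omega$. By (2.1), we can choose $\tau_1,\tau_2\in\Omega$ such that $g=g(\tau_1,\tau_2)$ satisfies $|g|>\max\{1,\ell\}$. Let $T=T_0$ be given by Lemma 2.6 with $\sigma=|g_0|/g_0$. By (2.2), $\|D^{-1}\|\le2$.

*Step 2: a strict contraction.* Take $\varrho=1/4$. For $(w,c)\in H$, let $t$ be the point of $[0,\bar\beta]$ nearest to $\operatorname{Re}c$, and put

$$\pi(w,c)=(P_{Rt\mathbb B}\,w,\ t).$$

Here $P_{Rt\mathbb B}$ is the metric projection of $E$ onto $Rt\mathbb B$. Projections of one point onto two concentric balls of $X$ differ by at most the difference of the radii. So $\pi$ is a retraction of $H$ onto $\Sigma$ with $\operatorname{Lip}\pi\le1+R$. Define

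$$J=D^{-1}Y\pi .$$

We have $D^{-1}Y_0(Rt\xi,t)=(Rt\Psi\xi/g,\ t/(4g_0))$. Therefore Lemma 3.4(i), (ii) and (2.2) give

$$k:=\operatorname{Lip}J\le(1+R)\Bigl[\max\Bigl\{\frac{\ell}{|g|},\frac12\Bigr\}+R(1+\ell)+2c_0\bar\beta\Bigr].$$

Choose $R$ and $\bar\beta$ so small that the right side is less than $1$, and also

$$c_0\bar\beta\le1/8,\qquad R\le r(1-\alpha)/32. \tag{3.5}$$

*Step 3: the inclusion.* Put $B=0$ and $A=(I-J)/\lambda$, so that $J$ is the forward-backward map. Clearly $A$ is strongly monotone and $A(0)=0$. For $d=x-x'$ and $d'=\lambda(Ax-Ax')$, we have $\|d'\|\le(1+k)\|d\|$. Hence

$$2\langle d',d\rangle=\|d'\|^2+\|d\|^2-\|Jx-Jx'\|^2\ge\|d'\|^2+(1-k^2)\|d\|^2\ge\frac2{1+k}\|d'\|^2.$$

Thus $A$ is $\eta$-inverse strongly monotone with $\eta=\lambda/(1+k)>\lambda/2$. With $F=I$ and $f\equiv u$, we obtain a problem with $\Gamma=\{0\}$.

*Step 4: the composition.* Let $x\in H$, and write $\pi x=t\iota(\xi)$. By (3.4), the first component of $Y\pi x$ has norm at most $4Rt/(1-\alpha)$. The second component is real, and it is at least $t/4-c_0t^2\ge t/8$. So $Jx=(w,s\sigma)$, where $s\ge t/8$ and $\|w\|\le4Rt/(1-\alpha)$. By (3.5), $Jx\in\mathcal C$. Lemma 2.6(ii) now yields

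$$Sx=DJx=Y\pi x\qquad\text{for every }x\in H. \tag{3.6}$$

Lemma 3.4(iii) completes the proof of (i).

(ii) By Lemma 2.5, $\operatorname{Lip}S\le\Lambda$. So any two runs with $\alpha_0=\alpha$ satisfy

$$\|x_1-x_1'-\alpha(x_0-x_0')\|\le(1-\alpha)\bigl(\Lambda+\beta_0(\rho+L_1\Lambda)\bigr)\|x_0-x_0'\|.$$

Apply this to the runs of Definition 3.3 for $\xi,\xi'\in K$. Dividing by $\beta_0$ and by the ratio of $\iota$, we get

$$\|q(\beta_0)(\Phi\xi-\Phi\xi')-\alpha(\xi-\xi')\|\le(1-\alpha)\bigl(\Lambda+\beta_0(\rho+L_1\Lambda)\bigr)\|\xi-\xi'\|.$$

Letting $\beta_0\to0$ gives $\|\Psi\xi-\Psi\xi'\|\le\Lambda\|\xi-\xi'\|$. □

Exact realization uses special starting points and the weights (3.3). Up to a vanishing error, neither restriction is needed.

**Theorem 3.6** *Let $\Psi:\mathbb B\to\mathbb B$ have $\operatorname{Lip}\Psi<\Lambda$, and let $T,A,B,\iota,u$ be as constructed in Theorem 3.5(i). Take any $F,f$ as in Theorem 1.1 with $f(0)-F(0)=u$, any weights satisfying* (C1) *and* (C4)*, and any $x_0\in H$. Then there are $\xi_n\in\mathbb B$ such that*

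$$x_n=\beta_n\iota(\xi_n)+o(\beta_n),\qquad \xi_{n+1}=\alpha_n\xi_n+(1-\alpha_n)\Psi\xi_n+o(1).$$

*Proof* For $(w,c)\in H$ and $t=\max\{\operatorname{Re}c,0\}$, put

$$S_0(w,c)=\bigl(Rt\,\Psi P_{\mathbb B}(w/(Rt)),\ t/4\bigr),$$

with value $0$ if $t=0$. This map is positively homogeneous. It is Lipschitzian by Lemma 3.4(i) and the projection estimate in Step 2. By (3.6) and Lemma 3.4(ii), $Sx=S_0x+O(\|x\|^2)$ as $x\to0$. Proposition 3.2 therefore gives

$$v_{n+1}=\alpha_nv_n+(1-\alpha_n)(S_0v_n+u)+o(1).$$

Write $v_n=(Rw_n,c_n)$. Since $u=(0,3/4)$, the last component satisfies

$$|c_{n+1}-1|\le\bigl(b+(1-b)/4\bigr)|c_n-1|+o(1).$$

So $c_n\to1$. Put $\xi_n=P_{\mathbb B}w_n$. As $S_0$ is Lipschitzian,

$$w_{n+1}=\alpha_nw_n+(1-\alpha_n)\Psi\xi_n+o(1).$$

By convexity, $\operatorname{dist}(w_{n+1},\mathbb B)\le b\operatorname{dist}(w_n,\mathbb B)+o(1)$. Lemma 2.3 gives $w_n-\xi_n\to0$, and both assertions follow. □

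For maps near the identity, the inclusion can be removed altogether.

**Theorem 3.7** *There is $\epsilon_0>0$, depending only on $L,\nu,\zeta$, with the following property. If $K$ and $\Phi$ are as in Theorem 3.5 and $\operatorname{Lip}(\Psi-I)<\epsilon_0$, then $\Phi$ is realized by a problem on $C=H=X\times X\times\mathbb R^2$ with $A=B=0$. In this problem $T$ is a strong pseudocontraction, $F=I$, $f$ is constant, and $\Gamma=\{0\}$.*

*Proof* For small $\delta>0$, put

$$\tau_1=1-\zeta\delta^2+i\delta,\qquad \omega_1=\omega(\tau_1)=1-\zeta^2\delta^2+i\zeta\delta,\qquad \tau_2=1/\omega_1.$$

Since $|\omega_1|^2-\operatorname{Re}\omega_1=\zeta^4\delta^4>0$, we have $\operatorname{Re}\tau_2<1$. Both $\tau_1$ and $\tau_2$ tend to $1$ as $\delta\to0$. Fix $\delta$ so that $\tau_1,\tau_2\in\Omega$ and $|\omega_1|\ge1/2$. Then $g(\tau_1,\tau_2)=1$ and $\|W^{-1}\|\le2$. Let $T_0,\mu,r$ be given by Lemma 2.6 with $\sigma=1$, and set

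$$\epsilon_0=\mu\theta\zeta/4.$$

Normalize $K$ and $\Psi$ as before, and use (3.4) with $\varrho=g_0$ and $R\le r$. Then $\Sigma\subset\mathcal C$. On $\Sigma$, the map $N=Y-D$ satisfies

$$N(t\iota(\xi))=(Y-Y_0)(t\iota(\xi))+\bigl(Rt(\Psi-I)\xi,\ 0\bigr).$$

By Lemma 3.4(i), (ii), we have $\operatorname{Lip}N\le\epsilon_0$ once $R$ and $\bar\beta$ are small. Also $N(0)=0$.

Define $Q$ on $\Sigma\cup W\Sigma$ by

$$Qx=0,\qquad QWx=Nx/\theta\qquad(x\in\Sigma).$$

The two sets meet only at $0$, where the definitions agree. On $W\Sigma$, the Lipschitz constant of $Q$ is at most $2\epsilon_0/\theta\le\mu$. Now let $x\in\Sigma$ and $x'=t'\iota(\xi')\in\Sigma$. Comparing the imaginary parts of the last components gives $\|Wx'-x\|\ge\zeta t'/2$. Hence

$$\|QWx'-Qx\|\le\frac{\epsilon_0\|x'\|}\theta\le\frac{2\epsilon_0t'}\theta\le\mu\|Wx'-x\|.$$

By Lemma 2.1, $Q$ extends to $H$ with $\operatorname{Lip}Q\le\mu$.

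By Lemma 2.6(i), $T=T_0+Q$ is an $L$-Lipschitzian strong pseudocontraction, and its fixed point is $0$. For $x\in\Sigma$, the inner point of the Ishikawa step is still $Wx$. Therefore

$$G_Tx=Dx+\theta QWx=Yx.$$

With $A=B=0$ we have $S=G_T$, and Lemma 3.4(iii) applies. □

**Corollary 3.8** *Each of the following holds for a problem with $A=B=0$ and a strong pseudocontraction $T$.*

(i) *Let $\varphi_s$ be the flow of a Lipschitzian vector field $V$ on $X$, and let $K$ be a nonempty bounded forward invariant set. For every sufficiently small $h>0$, some such problem realizes $\varphi_h|_K$.*

(ii) *Let $Z\ne\emptyset$ and $\Theta$ be as in Lemma 2.7. For every sufficiently large $m$, there are such a problem and a similarity $\iota'$ with the following property. For the weights* (3.3) *with $\beta_0$ small, and for every $\xi\in Z$, the run from $x_0=\beta_0\iota'(\xi)$ satisfies*

$$x_{jm}=\beta_{jm}\,\iota'(\Theta^j\xi)\qquad\text{for all }j\ge0.$$

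*Proof* We have $\Psi-I=(\Phi-I)/(1-\alpha)$. In (i), Gronwall's inequality gives $\operatorname{Lip}(\varphi_h-I)\le\exp(h\operatorname{Lip}V)-1$. In (ii), use Lemma 2.7 and put $\iota'(\xi)=\iota(1,\xi)$. In both cases Theorem 3.7 applies. □

**Example 3.9** Take $\beta_n=(n+n_0)^{-p}$ with $0<p\le1$ and $n_0$ large. All hypotheses of Theorem 1.1 then hold, and every run converges to $0$.

(1) Cut off the Lorenz vector field outside a large ball containing its attractor. Corollary 3.8(i) gives a problem in $\mathbb R^8$ whose normalized errors are exact samples of the trajectories on the Lorenz attractor, up to a similarity.

(2) Encode each $(s_j)\in\{-1,1\}^{\mathbb Z}$ by the point

$$\Bigl(\sum_{j\ge0}s_j3^{-j},\ \sum_{j\ge0}s_{-j-1}3^{-j}\Bigr)\in\mathbb R^2.$$

The shift is bi-Lipschitz on this Cantor set, and the first coordinate has sign $s_0$. Corollary 3.8(ii) gives one problem in $\mathbb R^{14}$ and one integer $m$ with the following property. As the starting point varies, a fixed coordinate of $x_0,x_m,x_{2m},\dots$ displays every infinite sequence of signs.

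(3) Let $Z=\{(2^{-|j|}s_j)_{j\in\mathbb Z}:|s_j|\le1\}\subset\ell^2(\mathbb Z)$, and let $\Theta$ shift the sequence $(s_j)$. Both $\Theta$ and its inverse are $2$-Lipschitzian. We obtain one problem in a separable Hilbert space, an integer $m$ and a bounded linear functional $\varphi$ with the following property. For every sequence $(s_j)_{j\ge0}$ in $[-1,1]$, some starting point gives

$$\varphi(x_{jm})=s_j\beta_{jm}\qquad\text{for all }j\ge0.$$

In infinite dimensions, the first estimate of Proposition 3.2(ii) can fail for all starting points at once.

**Corollary 3.10** *On every infinite-dimensional Hilbert space, there is a problem with a strong pseudocontraction $T$ such that*

$$\liminf_{n\to\infty}\frac{\|x_{n+1}-x_n\|}{\beta_n}>0$$

*for every starting point and all weights satisfying* (C1) *and* (C4).

*Proof* If $X$ is infinite-dimensional, then $X\times X\times\mathbb R^2$ is isometric to $X$. Take $\Psi_0$ from Lemma 2.2, and put $\Psi=(1-\epsilon)I+\epsilon\Psi_0$. Since $\Lambda>1$, we have $\operatorname{Lip}\Psi<\Lambda$ for small $\epsilon\in(0,1)$. Theorem 3.6 gives

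$$\|x_{n+1}-x_n\|/\beta_n=R(1-\alpha_n)\,\epsilon\,\|\Psi_0\xi_n-\xi_n\|+o(1).$$

The main term is bounded away from zero. □

**Remark 3.11** The choice $q\equiv1$ is allowed in (3.3). It gives a constant weight $\beta_n\equiv\beta$. If $T$ is nonexpansive, $F=I$ and $f$ is constant, the iteration is then a strict contraction. For every $L>1$, by contrast, one fixed problem carries a copy of any given system from Corollary 3.8 for all small $\beta$. So the condition $\beta_n\to0$ cannot be replaced by smallness of $\beta$, even if one asks only for convergence to some point.

**Remark 3.12** We do not decide the boundary case $\operatorname{Lip}\Psi=\Lambda$ of Theorem 3.5, or the best range in Theorem 3.7. The ratio $R$ of the similarity is small and has not been optimized. By Proposition 3.2(i), examples with a nonconvergent normalized error cannot have $S$ differentiable at the solution.
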